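\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\allowdisplaybreaks

\begin{document}

\title{Simultaneous tail orders for the multivariate skew normal:
graph colouring and the Fibonacci numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{FS22} obtained the lower tail order $\kappa$ of the bivariate skew normal
distribution for arbitrary skewness. We ask for which collections of pairs of
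components of one non-singular skew normal vector these tail orders can be made
arbitrarily large at the same time. This is possible exactly when the pairs form a
$3$-colourable graph, whereas a normal vector requires a bipartite graph. Deciding
whether prescribed lower bounds on the tail orders can be met by a skew normal is
therefore NP-hard. For the non-singular unified skew normal with $m$ hidden
variables, whose covariance matrix is free to vary, the exact number of colours is
the Fibonacci number $2,3,5,8,13,\ldots$ for $m=0,1,2,3,4,\ldots$; when that matrix
is fixed, it is $m+2$. We also bound the largest dimension in which all pairs can
have tail order above a given level $k>2$. For the skew normal we find this
dimension to within one for every $k>2$, and show that it equals three precisely
when $k\ge4$.
\end{abstract}

\section{Introduction}

Let $\mathbf Z=(Z_1,\ldots,Z_d)^{\top}$ have continuous marginal distribution
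functions $F_1,\ldots,F_d$, and write $[d]=\{1,\ldots,d\}$. The lower tail order of
a non-empty set $I\subseteq[d]$ of components is
\begin{equation}\label{defn}
\kappa_I=\lim_{u\to0^+}\frac{\log P(Z_i\le F_i^{-1}(u),\ i\in I)}{\log u},
\end{equation}
when the limit exists; see \citet{LT96} and \citet{HJ11}. We write $\kappa_{ij}$ for
$\kappa_{\{i,j\}}$. If the copula of $(Z_i,Z_j)$ satisfies
$C(u,u)\sim u^{\kappa}\mathcal L(u)$ with $\mathcal L$ slowly varying, then
$\kappa_{ij}=\kappa$. An independent pair has $\kappa_{ij}=2$. A large value means
that the two components are hardly ever extreme together, an asymptotic counterpart
of the mutual exclusivity of \citet{DD99}.

A normal pair with correlation $\rho$ has tail order $2/(1+\rho)$, which can be as
large as we please. The pairs within one normal vector, however, constrain each
other. Among any three components some correlation is at least $-1/2$, so some tail
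order is at most $4$. Our concern is how much of this constraint survives skewing.

The skew normal distribution $SN_d(\bs\alpha,R)$ of \citet{ADV96} has density
$2\phi_d(\mathbf z,R)\Phi(\bs\alpha^{\top}\mathbf z)$. Here $\phi_d(\cdot,R)$ is the
centred normal density with non-singular correlation matrix $R$, and $\Phi$ is the
standard normal cdf. It is the simplest instance of the hidden truncation model
\begin{equation}\label{model}
\mathbf Z\overset{d}{=}(\mathbf X\mid U_l+\gamma_l>0,\ l\in[m]),
\end{equation}
in which $(\mathbf U,\mathbf X)$ is a non-singular centred normal vector in
$\R^{m+d}$ and $\bs\gamma\in\R^m$. We denote the class of these distributions by
$\cS_{d,m}$. Up to location it is the non-singular unified skew normal family of
\citet{AA06}. Up to scale, $m=0$ gives the normal, and $m=1$, $\gamma_1=0$ gives
$SN_d(\bs\alpha,R)$.

For $SN_2(\bs\alpha,R)$, the tail asymptotics were found by \citet{FS16} when
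$\alpha_1=\alpha_2$, studied by \citet{BPS17} for positive correlation, and obtained
for general parameters by \citet{FS22}. The exponents in the several cases of
Theorem 3 of the last paper can be collected into one formula, where
$x_+=\max(x,0)$.

\begin{thmx}\label{thmA}
Let $\mathbf Z\sim SN_2(\bs\alpha,R)$, with $\rho$ the off-diagonal entry of $R$. Put
\[
\lambda_i=\frac{\alpha_i+\rho\alpha_{3-i}}{\sqrt{1+\alpha_{3-i}^2(1-\rho^2)}},
\qquad r_i=\frac1{\sqrt{1+(\lambda_i)_+^2}},\qquad i=1,2.
\]
Then
\[
\kappa_{12}=\frac{r_1^2-2\rho r_1r_2+r_2^2}{1-\rho^2}+(\alpha_1r_1+\alpha_2r_2)_+^2 .
\]
\end{thmx}

The case $\lambda_1<0<\lambda_2$ of oppositely skewed margins has a consequence that
is not visible in two dimensions. Let $\lambda>0$, and let $U,Y_1,Y_2,Y_3$ be jointly
normal with standard margins, uncorrelated except that
$\operatorname{Corr}(Y_2,Y_3)=-\lambda^2/(2+\lambda^2)$. The vector
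\begin{equation}\label{example}
Z_1=Y_1-\lambda|U|,\qquad Z_j=Y_j+\lambda\sqrt{1+\lambda^2}\,|U|,\quad j=2,3,
\end{equation}
is skew normal up to scale, and $\kappa_{12}=\kappa_{13}=\kappa_{23}=2+\lambda^2$.
So the obstruction for three normal components has disappeared. Can the same be done
with four components, and what does each further hidden variable add?

Let $\mathcal E$ be a family of subsets of $[d]$, each with at least two elements. We
say that a class of distributions can \emph{suppress} $\mathcal E$ if, for every
finite $k$, some member of the class has $\kappa_I>k$ for all $I\in\mathcal E$.
Define the Fibonacci numbers
\[
N_0=2,\qquad N_1=3,\qquad N_m=N_{m-1}+N_{m-2}\quad(m\ge2).
\]
Our main result (Theorem \ref{main} and Corollary \ref{colour}) is that $\cS_{d,m}$
can suppress $\mathcal E$ if and only if $[d]$ can be coloured with $N_m$ colours so
that no member of $\mathcal E$ is monochromatic. Theorems \ref{level} and \ref{sn}
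deal with a fixed level $k$, for general $m$ and for the skew normal respectively.

Other work on the tails of these families treats limits of maxima \citep{BPXS19} and
tail densities \citep{JL19}. Compatibility between pairs has been studied for tail
dependence coefficients by \citet{EHW16} and by \citet{JNS23}, who proved that problem
NP-complete; but those coefficients all vanish in $\cS_{d,m}$. When $m=0$ our question
is that of vector colouring in the sense of \citet{KMS98}, and its answer is well
known. We know of no earlier result on it for $m\ge1$.

\section{Evaluation of the tail orders}

We first put (\ref{defn}) in geometric form. Let $G$ be a standard normal vector in a
finite-dimensional Euclidean space $E$. The variables in (\ref{model}) may be written
\[
U_l=\ip{\nu_l}{G},\qquad X_i=-\ip{e_i}{G},
\]
where $\nu_1,\ldots,\nu_m,e_1,\ldots,e_d$ are linearly independent. Conversely, any
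such vectors define a member of $\cS_{d,m}$. Put
\begin{equation}\label{sI}
H=\{x\in E:\ip{\nu_l}{x}\ge0,\ l\in[m]\},\qquad
s(I)=\max_{x\in H,\ |x|\le1}\ \min_{i\in I}\ \ip{e_i}{x}\ \ge0 .
\end{equation}
Let $\pi_J$ denote the nearest point map onto a closed convex cone $J$. We shall use
the standard facts that $\ip{x-\pi_Jx}{\pi_Jx}=0$ and that
$\ip{x-\pi_Jx}{y}\le0$ for $y\in J$. They give $s(\{i\})=|\pi_He_i|$, which is
positive by linear independence. Rescaling a component does not affect (\ref{defn}),
so we assume throughout that
\begin{equation}\label{norm}
s(\{i\})=|\pi_He_i|=1,\qquad i\in[d].
\end{equation}

\begin{Lemma}\label{geom}
For $\mathbf Z\in\cS_{d,m}$ the limit (\ref{defn}) exists, and under (\ref{norm})
\[
\kappa_I=\min\{|x|^2:\ x\in H,\ \ip{e_i}{x}\ge1\text{ for all }i\in I\}=s(I)^{-2}.
\]
\end{Lemma}

This is an instance of the description of tail orders by limit sets in \citet{N14}
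and \citet{NW22}; a direct proof is in Appendix \ref{app12}. Since $\bs\gamma$ does
not appear, the skew normal has the same sets of tail orders as the whole of
$\cS_{d,1}$.

To check (\ref{example}), take unit vectors $\nu,f_1,f_2,f_3$, orthogonal except that
$\ip{f_2}{f_3}=-\lambda^2/(2+\lambda^2)$, and
\[
e_1=\frac{f_1+\lambda\nu}{\sqrt{1+\lambda^2}},\qquad
e_j=f_j-\lambda\sqrt{1+\lambda^2}\,\nu,\quad j=2,3.
\]
The minimiser for $\{1,j\}$ is $(1+\lambda^2)e_1+e_j=\sqrt{1+\lambda^2}f_1+f_j$, and
that for $\{2,3\}$ is $(f_2+f_3)/(1+\ip{f_2}{f_3})$. Each has squared length
$2+\lambda^2$.

The next lemma, also proved in Appendix \ref{app12}, lets us ignore linear
independence of the $e_i$ in constructions.

\begin{Lemma}\label{perturb}
Let $\nu_1,\ldots,\nu_m$ be linearly independent, let $e_1,\ldots,e_d$ be any vectors
satisfying (\ref{norm}), and define $s(I)$ by (\ref{sI}). For every $\sigma\in(0,1)$
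there is $\mathbf Z\in\cS_{d,m}$, with $\bs\gamma=\mathbf 0$ and
$\operatorname{Cov}(U_l,U_{l'})=\ip{\nu_l}{\nu_{l'}}$, such that
$\kappa_I\ge(s(I)+\sigma)^{-2}$ for all $I$.
\end{Lemma}

Finally, let $V$ be the span of the $\nu_l$, and put $W=V^{\perp}$ and
$\bar H=H\cap V$. Then $H=\bar H+W$, and $\bar H$ is a pointed cone of dimension $m$.

\section{Preliminary Lemmas}

The Fibonacci numbers enter through a set of polynomials. Let $\cP_m$ consist of those
polynomials
\[
\pm\prod_{l\in T}(t-l),\qquad T\subseteq[m],
\]
which are non-negative at $t=1,\ldots,m$, and let $g_{m,n}$ be the number of them
having degree $n$. For example, $\cP_1=\{1,\ t-1,\ 1-t\}$. The sign requirement is
Gale's evenness condition for cyclic polytopes \citep[Theorem 0.7]{Z95}.

\begin{Lemma}\label{count}
\begin{enumerate}[label=(\alph*)]
\item $|\cP_m|=N_m$ and $g_{m,m}=2$, so that $\sum_{n<m}g_{m,n}=N_m-2$.
\item If $L$ is a subspace of $V$ and the cone $\bar H\cap L$ has dimension
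$n+1\ge1$, then this cone has at most $g_{m,n}$ extreme rays.
\end{enumerate}
\end{Lemma}

We also need a simple case of the sign argument of \citet{B51}.

\begin{Lemma}\label{bang}
Given unit vectors $v_1,\ldots,v_r$, there is a unit vector $w$ in their span with
$|\ip{w}{v_j}|\ge1/r$ for every $j$.
\end{Lemma}

The cone $\bar H$ is generated by $m$ unit vectors. If it is nearly a half-space,
however, a unit vector of $\bar H$ may need very large coefficients. The next lemma is
the key step. It shows that $N_m-2$ generators are enough to keep the coefficients
bounded, whatever the shape of the cone. Put
\begin{equation}\label{Km}
K_m=\prod_{n=0}^{m-1}(1+g_{m,n})-1,\qquad\text{so that}\quad K_0=0,\quad K_1=1,\quad K_2=5 .
\end{equation}

\begin{Lemma}\label{gen}
There is a set $\mathcal V\subset\bar H$ of at most $N_m-2$ unit vectors such that
every $x\in\bar H$ can be written $x=\sum_{v\in\mathcal V}c_vv$ with $c_v\ge0$ and
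$\sum_vc_v\le K_m|x|$.
\end{Lemma}

Lemmas \ref{count} to \ref{gen} are proved in Appendix \ref{app35}.

\section{The Main Result and Two Applications}

\begin{Theorem}\label{main}
Let $m\ge0$ and $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every $\mathbf Z\in\cS_{d,m}$ there is a partition of $[d]$ into at most
$N_m$ blocks such that each block $I$ has $\kappa_I\le d^2+K_m^2$.
\item For every partition of $[d]$ into at most $N_m$ blocks and every finite $k$,
there is $\mathbf Z\in\cS_{d,m}$, with $\bs\gamma=\mathbf 0$, such that
$\kappa_{ij}>k$ whenever $i$ and $j$ lie in different blocks.
\end{enumerate}
\end{Theorem}

The proof is deferred to Appendix \ref{appmain}. The order $d^2$ in (a) is needed
already when $m=0$. Indeed, for odd $d$ the neighbours on a cycle of length $d$ can
have correlations arbitrarily close to $-\cos(\pi/d)$, and hence tail orders above
$4d^2/\pi^2$, and any partition into two blocks puts two neighbours together.

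\begin{Corollary}\label{colour}
For a family $\mathcal E$ of subsets of $[d]$, each with at least two elements, the
following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cS_{d,m}$ can suppress $\mathcal E$.
\item Some $\mathbf Z\in\cS_{d,m}$ has $\kappa_I>d^2+K_m^2$ for all $I\in\mathcal E$.
\item $[d]$ can be coloured with $N_m$ colours so that no $I\in\mathcal E$ is
monochromatic.
\end{enumerate}
\end{Corollary}

\begin{proof}
By (\ref{defn}), $\kappa_I\le\kappa_{I'}$ when $I\subseteq I'$. Clearly (i) implies
(ii). Under (ii), no member of $\mathcal E$ lies within a block of the partition in
Theorem \ref{main}(a), which gives (iii). Under (iii), each member of $\mathcal E$
contains two indices of different colours, so Theorem \ref{main}(b) gives (i).
\end{proof}

In particular, all pairs can be suppressed if and only if $d\le N_m$. Thus
(\ref{example}) has no skew normal analogue in four dimensions, while two hidden
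variables allow five components and three allow eight.

\begin{Corollary}\label{np}
Given a graph on $[d]$, it is NP-complete to decide whether some
$SN_d(\bs\alpha,R)$ has $\kappa_{ij}>d^2+1$ on every edge $\{i,j\}$.
\end{Corollary}

\begin{proof}
By Corollary \ref{colour} with $m=1$, this property is equivalent to
$3$-colourability, which is NP-complete \citep{GJS76}.
\end{proof}

For the normal, by contrast, lower bounds on the $\kappa_{ij}$ are linear inequalities
in the correlation matrix, and the corresponding feasibility problem is convex.

The construction for Theorem \ref{main}(b) lets the correlation matrix of $\mathbf U$
approach singularity as $k$ grows. For $m\ge2$ no fixed matrix will do, by the
following result, which is also proved in Appendix \ref{appmain}.

\begin{Proposition}\label{fixed}
Fix a non-singular $m\times m$ covariance matrix $\Gamma$. Within the subclass of
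$\cS_{d,m}$ having $\operatorname{Cov}(\mathbf U)=\Gamma$, Theorem \ref{main} and
Corollary \ref{colour} hold with $m+2$ in place of $N_m$, and with a constant depending
only on $\Gamma$ in place of $K_m$.
\end{Proposition}

To suppress the edges of a graph with chromatic number $\chi\ge2$ one therefore needs
$\chi-2$ hidden variables if they are independent, as in the canonical fundamental
skew normal of \citet{AG05}. If they may be correlated one needs only
$\log\chi/\log\omega+O(1)$, where $\omega=(1+\sqrt5)/2$. Replacing $\mathbf X$ by
$-\mathbf X$ gives the same statements for upper tails.

\section{Bounds at a fixed level}

For $k>2$, let $D_m(k)$ be the largest $d$ for which some $\mathbf Z\in\cS_{d,m}$ has
$\kappa_{ij}>k$ for all $i\ne j$. Theorem \ref{main} gives $D_m(k)=N_m$ for large $k$,
but the constant (\ref{Km}) grows very quickly with $m$. A volume argument gives
information at lower levels.

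For $T\subseteq[m]$ let $E_T=\{x\in E:\ip{\nu_l}{x}=0,\ l\in T\}$, and let
$H_T=H\cap E_T$ be the corresponding face of $H$. We give each face the standard normal
measure of its span, and add:
\[
\mu(A)=\sum_{T\subseteq[m]}P(\pi_{E_T}G\in A\cap H_T),\qquad A\subseteq E\text{ Borel}.
\]

\begin{Lemma}\label{mass}
For every non-singular centred normal vector $\mathbf U$ in $\R^m$,
\[
\mu(E)=\sum_{T\subseteq[m]}P(U_l\ge0,\ l\notin T\mid U_l=0,\ l\in T)\le\frac{N_m}2 .
\]
\end{Lemma}

\begin{Lemma}\label{cap}
If $|\pi_He|=1$ and $t>0$, then $\mu\{x:\ip{e}{x}\ge t\}\ge\Phi(-t)$.
\end{Lemma}

Lemma \ref{mass} rests on the classical device of reading sums of angles as expected
numbers of faces \citep{PS67,G68}. Lemma \ref{cap} uses the projection of a normal
vector onto a cone, as in the theory of conic intrinsic volumes \citep{MT14}. For small
$t$ the two lemmas say that each component occupies mass at least about $1/2$, out of a
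total of at most $N_m/2$.

\begin{Theorem}\label{level}
\begin{enumerate}[label=(\alph*)]
\item $D_m(k)\ge N_m$ for all $k>2$, with equality when $k\ge6(m+1)(N_m+1)^2$.
\item For every $k>2$ each $D_m(k)$ is finite, and with $\omega=(1+\sqrt5)/2$,
\[
\omega\le\liminf_{m\to\infty}D_m(k)^{1/m}\le\limsup_{m\to\infty}D_m(k)^{1/m}
\le\omega\,(2\omega)^{1/(k-2)} .
\]
\end{enumerate}
\end{Theorem}

The proofs are in Appendix \ref{applevel}. The growth rate is thus the golden ratio in
whichever order $m$ and $k$ tend to infinity. We do not know whether the rate equals
$\omega$ at some finite $k$, and the threshold in (a) is not claimed to be best possible.

\section{The skew normal at every level}

We now return to $m=1$. For the normal, $\kappa_{ij}>k$ means that the correlation is
below $2/k-1$, so $D_0(k)$ is the largest integer strictly less than $2(k-1)/(k-2)$.
The next theorem gives the corresponding number for the skew normal.

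\begin{Theorem}\label{sn}
For $k>2$ let
\[
d^*(k)=\frac{2(k-1)}{k-2}\cdot\frac{3k-2}{2k-1}=3+\frac{5k-2}{(k-2)(2k-1)} .
\]
\begin{enumerate}[label=(\alph*)]
\item $d^*(k)-2\le D_1(k)<d^*(k)$. In particular, $D_1(k)/D_0(k)\to4/3$ as $k\to2^+$.
\item $D_1(k)=3$ if and only if $k\ge4$. That is, among any four components of a skew
normal vector some pair has tail order at most $4$, and the bound $4$ cannot be lowered.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appsn}. Part (a) leaves two consecutive integers as
candidates for $D_1(k)$, and for $2<k<4$ we do not decide between them in general.

\appendix

\section{Proof of Lemmas \ref{geom} and \ref{perturb}}\label{app12}

\subsection{Proof of Lemma \ref{geom}}

\begin{proof}
Let $\Delta_I=\{x\in H:\ip{e_i}{x}\ge1,\ i\in I\}$ and $k_I=\min_{\Delta_I}|x|^2$. By
linear independence there is $v$ with $\ip{\nu_l}{v}=\ip{e_i}{v}=1$ for all $l$ and $i$.
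So $\Delta_I$ has non-empty interior, and $k_I=s(I)^{-2}$ by homogeneity.

Suppose that $t\to\infty$ and $t_i/t\to1$ for $i\in I$. For each $\epsilon>0$ and all
large $t$,
\[
t(\Delta_I+\epsilon v)\subseteq
\{x:\ip{\nu_l}{x}>-\gamma_l,\ l\in[m];\ \ip{e_i}{x}\ge t_i,\ i\in I\}
\subseteq t(\Delta_I-\epsilon v).
\]
For a closed convex set $\Delta$ with non-empty interior, the standard normal large
deviation estimate is $t^{-2}\log P(G\in t\Delta)\to-\frac12\min_\Delta|x|^2$. The
conditioning event in (\ref{model}) has fixed positive probability. Letting
$\epsilon\to0$ therefore gives
\begin{equation}\label{ld}
\log P(Z_i\le-t_i,\ i\in I)\sim-k_It^2/2 .
\end{equation}
By (\ref{norm}), $k_{\{i\}}=1$, so $\log F_i(-t)\sim-t^2/2$ and hence
$-F_i^{-1}(u)\sim\sqrt{-2\log u}$. Now apply (\ref{ld}) with $t=\sqrt{-2\log u}$ and
$t_i=-F_i^{-1}(u)$.
\end{proof}

\subsection{Proof of Lemma \ref{perturb}}

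\begin{proof}
Enlarge $E$ to $E\oplus\R^d$, let $f_1,\ldots,f_d$ be an orthonormal basis of the new
summand, and put $e_i'=\sqrt{1-\sigma^2}\,e_i+\sigma f_i$. The $\nu_l$ and $e_i'$ together
are linearly independent. The new cone is $H\oplus\R^d$, and the projection of $e_i'$
onto it has squared length $(1-\sigma^2)+\sigma^2=1$. The new value of $s(I)$ is at most
$s(I)+\sigma$, so Lemma \ref{geom} gives the result.
\end{proof}

\section{Proof of Lemmas \ref{count} to \ref{gen}}\label{app35}

\subsection{Proof of Lemma \ref{count}}

\begin{proof}
(a) Let $A_m$ and $B_m$ count the members of $\cP_m$ with leading coefficient $1$ and
$-1$ respectively, so that $A_0=B_0=1$. Let $m\ge1$. The members of $\cP_m$ that vanish
at $m$ are the products $(m-t)a(t)$ with $a\in\cP_{m-1}$. A member that does not vanish
at $m$ has there the sign of its leading coefficient, so these are the monic members of
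$\cP_{m-1}$. Hence
\[
A_m=A_{m-1}+B_{m-1}=|\cP_{m-1}|,\qquad B_m=A_{m-1}.
\]
Thus $|\cP_0|=2$, $|\cP_1|=3$, and $|\cP_m|=|\cP_{m-1}|+|\cP_{m-2}|$ for $m\ge2$. Both
signs are allowed when $T=[m]$, so $g_{m,m}=2$.

(b) The functional $\sum_l\ip{\nu_l}{x}$ is positive on $\bar H\setminus\{0\}$. Setting
it equal to $1$ cuts from $\bar H\cap L$ a polytope of dimension $n\le m-1$ with at most
$m$ facets, whose vertices correspond to the extreme rays. If $n=0$ there is one vertex,
and $1\in\cP_m$. If $n=1$ there are two, and $t-1$ and $m-t$ belong to $\cP_m$.

For $n\ge2$ we use the upper bound theorem of \citet{M70} in its dual form; see also
\citet[Theorem 8.23]{Z95}. It states that an $n$-dimensional polytope with at most $m$
facets has no more vertices than the cyclic polytope
$\operatorname{conv}\{(l,l^2,\ldots,l^n):l\in[m]\}$ has facets. A facet of the cyclic
polytope is defined by a non-zero polynomial of degree at most $n$ which is non-negative
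on $[m]$ and vanishes at $n$ points of $[m]$. Such a polynomial is a positive multiple of
a member of $\cP_m$ of degree $n$. So there are at most $g_{m,n}$ facets.
\end{proof}

\subsection{Proof of Lemma \ref{bang}}

\begin{proof}
Choose signs $\epsilon_j$ to maximise the length of $x=\sum_j\epsilon_jv_j$. From
$|x-2\epsilon_jv_j|^2\le|x|^2$ we get $\epsilon_j\ip{x}{v_j}\ge1$. Since $|x|\le r$, we may
take $w=x/|x|$.
\end{proof}

\subsection{Proof of Lemma \ref{gen}}

\begin{proof}
We prove the following by induction on $r\le m$. If $L$ is a subspace of $V$ and
$J=\bar H\cap L$ has dimension at most $r$, then $J$ contains at most
$\sum_{n<r}g_{m,n}$ unit vectors of which every $x\in J$ is a non-negative combination
with coefficient sum at most
\[
M_r|x|,\qquad M_r=\prod_{n<r}(1+g_{m,n})-1 .
\]
The case $r=0$ is trivial, and the case $r=m$, $L=V$ is the lemma, by Lemma
\ref{count}(a).

For the induction step we may suppose that $J$ has dimension exactly $r\ge1$. By Lemma
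\ref{count}(b), $J$ is generated by at most $g=g_{m,r-1}$ unit vectors $v_j$. Lemma
\ref{bang} gives a unit vector $w$ with $|\ip{w}{v_j}|\ge1/g$ for all $j$. The cone
$J'=\bar H\cap L\cap w^{\perp}$ has dimension at most $r-1$. We take the $v_j$, together
with the vectors that the induction hypothesis provides for $J'$.

Let $0\ne x\in J$. Changing the sign of $w$ if necessary, assume $\ip{w}{x}\ge0$. Write
$x=x_1+x_2$, where $x_1$ is a non-negative combination of the $v_j$ with
$\ip{w}{v_j}>0$, and $x_2$ is one of the remaining $v_j$. Then $\ip{w}{x_1}>0$ and
$\theta=\ip{w}{x}/\ip{w}{x_1}$ lies in $[0,1]$. Hence
\[
x'=x-\theta x_1=(1-\theta)x_1+x_2\in J'.
\]
The coefficients of $\theta x_1$ have sum at most $g\ip{w}{\theta x_1}=g\ip{w}{x}\le g|x|$.
It follows that $|x'|\le(1+g)|x|$. Applying the induction hypothesis to $x'$, we
represent $x$ with coefficient sum at most $\{g+(1+g)M_{r-1}\}|x|=M_r|x|$.
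\end{proof}

\section{Proof of Theorem \ref{main} and Proposition \ref{fixed}}\label{appmain}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(a) Put $B=d^2+K_m^2$. We shall find at most $N_m$ unit vectors in $H$ such that each
$e_i$ has inner product at least $B^{-1/2}$ with one of them. Assigning each $i$ to one
such vector gives a partition whose blocks have $s(I)\ge B^{-1/2}$, and Lemma \ref{geom}
then gives $\kappa_I\le B$.

We have $\pi_He_i=x_i+w_i$, where $x_i=\pi_{\bar H}e_i$ and $w_i=\pi_We_i$. By
(\ref{norm}), $|x_i|^2+|w_i|^2=1$.

Suppose first that $|w_i|^2<d^2/B$. Then $|x_i|>K_mB^{-1/2}$, so $x_i\ne0$ and $m\ge1$.
Expanding $x_i$ as in Lemma \ref{gen},
\[
0<|x_i|^2=\ip{e_i}{x_i}=\sum_{v\in\mathcal V}c_v\ip{e_i}{v}
\le K_m|x_i|\max_{v\in\mathcal V}\ip{e_i}{v}.
\]
Hence $\ip{e_i}{v}\ge B^{-1/2}$ for some $v\in\mathcal V$.

The remaining indices, if there are any, number at most $d$ and have
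$|w_i|\ge dB^{-1/2}$. Lemma \ref{bang}, applied to their vectors $w_i/|w_i|$, gives one
unit vector $w\in W$ such that $|\ip{e_i}{w}|=|\ip{w_i}{w}|\ge B^{-1/2}$ for all of them.
Both $w$ and $-w$ lie in $H$, and $\mathcal V\cup\{w,-w\}$ has at most $N_m$ elements.

\medskip
(b) By Lemma \ref{count}(a) we may label the blocks by distinct members of $\cP_m$. It is
enough to construct a cone $H$ and vectors $e_a$, $a\in\cP_m$, satisfying (\ref{norm}),
with $s(\{a,b\})$ arbitrarily small for all $a\ne b$. For we can then give each index the
vector of its block and apply Lemma \ref{perturb}.

Let $E$ be the space of real polynomials of degree at most $m$, with $1,t,\ldots,t^m$ as
an orthonormal basis. For $\epsilon>0$ define $\nu_l$ by
\[
\ip{\nu_l}{x}=x(l\epsilon),\qquad l\in[m].
\]
These vectors are linearly independent. If $a\in\cP_m$ has root set $T$, let $y_a$ be the
positive multiple of $a(t/\epsilon)$ with unit length. Then $y_a\in H$, and
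$\ip{\nu_l}{y_a}=0$ for $l\in T$. For $M>0$ put
\begin{equation}\label{ea}
e_a=y_a-M\sum_{l\in T}\nu_l .
\end{equation}
For $x\in H$ we have $\ip{e_a}{x}\le\ip{y_a}{x}\le|x|$, with equality at $x=y_a$. So
(\ref{norm}) holds.

Let $a\ne b$ have root sets $T$ and $T'$, with $|T|\le|T'|$. If $T=T'$, then $y_b=-y_a$ and
$s(\{a,b\})=0$. Otherwise $|T\cup T'|>|T|$. A point $x$ attaining $s(\{a,b\})$ has
$\ip{e_a}{x}\ge0$ and $\ip{e_b}{x}\ge0$, so $0\le\ip{\nu_l}{x}\le1/M$ for all
$l\in T\cup T'$. By compactness,
\begin{equation}\label{limM}
\limsup_{M\to\infty}s(\{a,b\})\le
\max\{\ip{y_a}{x}:\ |x|\le1,\ \ip{\nu_l}{x}=0\text{ for }l\in T\cup T'\}.
\end{equation}
Now let $\epsilon\to0$. Since $y_a$ is proportional to $\prod_{l\in T}(t-l\epsilon)$, it
converges to $\pm t^{|T|}$. Each $x$ on the right of (\ref{limM}) has at least $|T|+1$
zeros in $[0,m\epsilon]$. By Rolle's theorem its derivative of order $|T|$ has a zero in
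that interval. As $|x|\le1$, its coefficient of $t^{|T|}$ is therefore $O(\epsilon)$,
uniformly in $x$. So the right side of (\ref{limM}) tends to $0$. There are finitely many
pairs $a,b$, and it remains to choose first $\epsilon$ small and then $M$ large.
\end{proof}

\subsection{Proof of Proposition \ref{fixed}}

\begin{proof}
The matrix $\Gamma$ determines $\bar H$ up to isometry. Let $v_1,\ldots,v_m$ be the unit
generators of $\bar H$, numbered so that $\ip{\nu_l}{v_j}=0$ for $l\ne j$. They form a
basis of $V$. Hence the coefficient bound of Lemma \ref{gen} holds for
$\mathcal V=\{v_1,\ldots,v_m\}$, with a constant depending only on $\Gamma$. The proof of
Theorem \ref{main}(a) now yields at most $m+2$ blocks.

For (b), take $E=V\oplus\R w$ with $|w|=1$. Use (\ref{ea}) with the following $m+2$ choices
of $(y_a,T)$:
\[
(v_j,[m]\setminus\{j\}),\ j\in[m];\qquad(w,[m]);\qquad(-w,[m]).
\]
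The pair formed by the last two has $s=0$. In every other pair we may take $y_a=v_j$, and
$T\cup T'=[m]$. The points $x$ in (\ref{limM}) then lie in $W$, so its right side is $0$.
The proof of Corollary \ref{colour} is unchanged.
\end{proof}

\section{Proof of Lemmas \ref{mass} and \ref{cap} and Theorem \ref{level}}\label{applevel}

\subsection{Proof of Lemma \ref{mass}}

\begin{proof}
Given that $U_l=0$ for $l\in T$, the vector $G$ has the law of $\pi_{E_T}G$. This gives the
identity. Write $\beta_T$ for the term indexed by $T$. By Lemma \ref{count}(a) it is enough
to show that
\begin{equation}\label{angles}
\sum_{|T|=n}2\beta_T\le g_{m,n},\qquad0\le n\le m.
\end{equation}
For $n=m$ both sides equal $2$. Let $n<m$, and let $L$ be a uniformly distributed subspace
of $V$ of dimension $n+1$. If $|T|=n$, then $V\cap E_T$ has dimension $m-n$. Almost surely
$L\cap E_T$ is a line, and by rotation invariance it is uniformly distributed among the
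lines of $V\cap E_T$.

Say that $T$ is \emph{hit} if this line contains a point $x$ with $\ip{\nu_l}{x}>0$ for all
$l\notin T$. The line has the law of the span of a standard normal vector $\xi$ of
$V\cap E_T$. The events that $\xi$ is such a point and that $-\xi$ is such a point are
disjoint, and each has probability $\beta_T$. So $T$ is hit with probability $2\beta_T$.

If $T$ is hit, then $L\cap H_T$ is an extreme ray of $\bar H\cap L$, and different sets $T$
give different rays. Moreover, the map $x\mapsto(\ip{\nu_l}{x})_{l\in T}$ from $L$ to
$\R^n$ has a one-dimensional kernel, so it is onto. We can therefore move the point $x$
slightly within $L$ to make all $m$ inner products positive. Thus $\bar H\cap L$ has
dimension $n+1$ whenever some $T$ is hit. By Lemma \ref{count}(b), at most $g_{m,n}$ sets
are hit. Taking expectations gives (\ref{angles}).
\end{proof}

\subsection{Proof of Lemma \ref{cap}}

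\begin{proof}
Let $y=\pi_He$ and $S=\{l:\ip{\nu_l}{y}=0\}$. Then $y$ lies in the relative interior of
$H_S$, so $e-y$ is orthogonal to $E_S$. Put $Y=\pi_{H_S}G$. Since $y\in H_S$, we have
$\ip{y}{G-Y}\le0$, and therefore
\[
\ip{e}{Y}=\ip{y}{Y}\ge\ip{y}{G}.
\]
With $A=\{x:\ip{e}{x}\ge t\}$ and $|y|=1$, this gives $P(Y\in A)\ge\Phi(-t)$.

On the event $\{l:\ip{\nu_l}{Y}=0\}=T$, the point $Y$ lies in the relative interior of
$H_T\subseteq H_S$, so $Y=\pi_{E_T}G$. Summing over $T$ gives $P(Y\in A)\le\mu(A)$.
\end{proof}

\subsection{Proof of Theorem \ref{level}}

\begin{proof}
The lower bounds follow from Theorem \ref{main}(b) and $N_m^{1/m}\to\omega$.

Suppose that all $\kappa_{ij}>k$. For $t>0$ put $A_i=\{x:\ip{e_i}{x}\ge t\}$. By Lemma
\ref{geom}, every point of the closed convex set $H_T\cap A_i\cap A_j$, $i\ne j$, has length
at least $t\sqrt k$. This set is therefore contained in a half-space of $E_T$ at distance
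$t\sqrt k$ from the origin. Summing over $T$ gives
$\mu(A_i\cap A_j)\le2^m\Phi(-t\sqrt k)$. Bonferroni's inequality, with Lemmas \ref{mass} and
\ref{cap}, now yields
\begin{equation}\label{bonf}
d\,\Phi(-t)\le\frac{N_m}2+\binom d2\,2^m\,\Phi(-t\sqrt k).
\end{equation}

(a) If $d>N_m$, pass to a subvector so that $d=N_m+1$, and take $t=1/d$. The left side of
(\ref{bonf}) is at least $d/2-1/\sqrt{2\pi}>N_m/2+1/10$. By induction $N_m\le2^m+1$, so
$\binom d2\le3\cdot4^m$. Also $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. If
$k\ge6(m+1)d^2$, the last term of (\ref{bonf}) is thus at most
$\frac32\,8^me^{-3(m+1)}<1/10$, a contradiction.

(b) Fix $k'\in(2,k)$. Since $\log\Phi(-t)\sim-t^2/2$, there is a constant $c$, depending only
on $k$ and $k'$, such that $\Phi(-t\sqrt k)\le c\,\Phi(-t)^{k'}$ for all $t\ge0$. Let
$r=d/N_m$. If $r>2$, choose $t>0$ with $\Phi(-t)=1/r$. Then (\ref{bonf}) gives
$r^{k'-2}\le c\,2^mN_m$. Hence
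\[
D_m(k)\le N_m\max\{2,\ (c\,2^mN_m)^{1/(k'-2)}\}.
\]
Take $m$th roots, let $m\to\infty$, and then let $k'\to k$.
\end{proof}

\section{Proof of Theorem \ref{sn}}\label{appsn}

Throughout this appendix
\[
\eta=\frac1k,\qquad h=1-\eta,\qquad c=h-\eta=h^2-\eta^2,\qquad
q^*=\frac{1+c}{c},\qquad p^*=\frac{hq^*}{1+h}.
\]
Thus $\frac12<h<1$, $c=2h-1$, $q^*=2(k-1)/(k-2)>2$, and
\[
p^*=1+\frac{\eta}{c(1+h)}>1,\qquad p^*+q^*=d^*(k).
\]
Take $\nu=\nu_1$ of unit length and write $e_i=a_i\nu+w_i$ with $w_i\in W$. We say that $i$
has type I if $a_i>0$, and type II otherwise. Type I corresponds to a negatively skewed
margin. Condition (\ref{norm}) says that $|e_i|=1$ for type I and $|w_i|=1$ for type II. Let
$p$ and $q$ be the numbers of indices of types I and II.

\subsection{Conditions on pairs}

If $\kappa_{ij}\ge k$, that is, if $s(\{i,j\})\le\sqrt\eta$, then
\begin{align}
\ip{e_i}{e_j}&\le-c&&\text{if both have type I},\label{pI}\\
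\ip{w_i}{w_j}&\le-c&&\text{if both have type II},\label{pII}\\
\ip{w_i}{w_j}&\le\eta-\sqrt{h(h-a_i^2)}&&\text{if $i$ has type I, $a_i^2<h$, and $j$ has type II}.\label{pIII}
\end{align}
For (\ref{pI}) and (\ref{pII}), take $x$ in (\ref{sI}) to be the unit vector along $e_i+e_j$
or $w_i+w_j$ respectively. These two inequalities are strict if $\kappa_{ij}>k$.

For (\ref{pIII}), note that $|w_i|^2=1-a_i^2>\eta$. On the unit sphere of $W$, the open caps
$\{\ip{w_i}{x}>\sqrt\eta\}$ and $\{\ip{w_j}{x}>\sqrt\eta\}$ are then non-empty and disjoint.
So the angle between $w_i$ and $w_j$ is at least
$\arccos(\sqrt\eta/|w_i|)+\arccos\sqrt\eta$. Taking cosines gives (\ref{pIII}).

\subsection{The upper bound in (a)}

We show that $p+q\le p^*+q^*$ whenever all $\kappa_{ij}\ge k$. Since $d^*$ is strictly
decreasing, applying this at the level $\min\kappa_{ij}$ gives $D_1(k)<d^*(k)$.

If $q=0$, then (\ref{pI}) and $|\sum_ie_i|^2\ge0$ give $p\le q^*$. So let $q\ge1$, put
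$Q=q/q^*$, and let $\bar w$ be the mean of the $w_j$ of type II. By (\ref{pII}),
\[
|\bar w|^2\le\frac{1+c}q-c=\frac{c(1-Q)}Q ,
\]
and in particular $Q\le1$. For $i$ of type I define
\[
b_i=a_i\sqrt{h/c},\qquad\zeta_i=-\ip{w_i}{\bar w}/c,\qquad
\tilde e_i=(\sqrt c,\,e_i)\in\R\oplus E .
\]
In the rest of this subsection, sums over $i$ run over type I.

The $\tilde e_i$ have squared length $1+c$, and non-positive pairwise inner products by
(\ref{pI}). For any vector $y$, the numbers $t_i=\ip{\tilde e_i}{y}_+$ therefore satisfy
\[
\sum_it_i^2=\Bigl\langle\sum_it_i\tilde e_i,\,y\Bigr\rangle
\le\Bigl\{(1+c)\sum_it_i^2\Bigr\}^{1/2}|y|,
\]
so that $\sum_it_i^2\le(1+c)|y|^2$. With
$y=(\xi_0/\sqrt c,\ \xi_1\sqrt{h/c}\,\nu-\xi_2\bar w/c)$ this gives, for all real
$\xi_0,\xi_1,\xi_2$,
\begin{equation}\label{bessel}
\sum_i(\xi_0+\xi_1b_i+\xi_2\zeta_i)_+^2\le
q^*\Bigl(\xi_0^2+h\xi_1^2+\frac{1-Q}Q\,\xi_2^2\Bigr).
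\end{equation}
In particular, the function $\ell(b)=(h+b)/(1+h)$ satisfies $\sum_i\ell(b_i)^2\le p^*$.

Let $b^*=h/\sqrt c$, which exceeds $1$, and define
\[
z(b)=\frac{\sqrt{h^2-cb^2}-\eta}{c},\qquad0\le b\le b^*.
\]
By (\ref{pIII}), $\zeta_i\ge z(b_i)$ whenever $b_i<b^*$. Also
\begin{equation}\label{z}
z\,(cz+2\eta)=1-b^2,\qquad0<cz+2\eta\le1,
\end{equation}
so $z$ has the sign of $1-b^2$, and $|z|\ge|1-b^2|$. We distinguish two cases.

\medskip
\emph{Case $Q\le3/4$.} We claim that each $i$ of type I satisfies
\begin{equation}\label{cert1}
\ell(b_i)^2+(1-Q+Q\zeta_i)_+^2\ge1 .
\end{equation}
This is clear if $b_i\ge1$. If $b=b_i<1$, then $\ell(b)\ge(1+2b)/3$ and
$1-Q+Q\zeta_i\ge1-\frac34b^2$. Moreover,
\begin{align*}
144\Bigl\{\frac{(1+2b)^2}9+\Bigl(1-\frac34b^2\Bigr)^2-1\Bigr\}
&=81b^4-152b^2+64b+16\\
&=(9b^2-6)^2+4(1-b)(11b-5).
\end{align*}
The first form is at least $16-12b>0$ on $[0,\frac12]$, and the second is non-negative on
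$[\frac12,1]$. This proves (\ref{cert1}). Summing it and using (\ref{bessel}),
\[
p\le p^*+q^*\{(1-Q)^2+Q(1-Q)\}=p^*+q^*-q .
\]

\medskip
\emph{Case $Q>3/4$.} Put $\xi=\sqrt3/2$ and $\theta=\eta/\{\xi(1+h)\}\in(0,1)$. We claim that
each $i$ of type I satisfies
\begin{equation}\label{cert2}
(1-\theta^2)\ell(b_i)^2+(\theta\ell(b_i)+\xi\zeta_i)_+^2\ge1 .
\end{equation}
Summing this and using (\ref{bessel}) gives the required bound,
\[
p\le(1-\theta^2)p^*+\theta^2p^*+\frac{3(1-Q)}{4Q}\,q^*\le p^*+q^*-q .
\]
To prove (\ref{cert2}), let $\Psi=(1-\theta^2)\ell^2+(\theta\ell+\xi z)^2-1$ on $[0,b^*]$.
Substituting $2\eta z=1-b^2-cz^2$ from (\ref{z}), and then using
$(1-b)^2\le z^2/(1+b)^2$, we obtain
\begin{align*}
(1+h)^2\Psi(b)&=z^2\Bigl\{\frac34(1+h)^2-c(h+b)\Bigr\}-(1-b)^2(1+h+b)\\
&\ge z^2\Bigl\{\frac34(1+h)^2-f(b)\Bigr\},\qquad
f(b)=c(h+b)+\frac1{1+b}+\frac h{(1+b)^2}.
\end{align*}
The function $f$ is convex, with $f(0)=1+2h^2$. Since $b^*>1$ and $cb^*=h\sqrt c\le h^2$, we
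have $f(b^*)\le3h^2-\frac34h+\frac12$. Therefore
\[
\frac34(1+h)^2-f(0)=\frac{(5h-1)(1-h)}4>0,\qquad
\frac34(1+h)^2-f(b^*)\ge\frac{1+9h(1-h)}4>0,
\]
and $\Psi\ge0$ on $[0,b^*]$.

The function $\theta\ell+\xi z$ is positive at $0$. At $b^*$ we have $z=-\eta/c$, so there
\[
\xi(\theta\ell+\xi z)=\frac\eta c\Bigl\{\frac{c(h+b^*)}{(1+h)^2}-\frac34\Bigr\}<0,
\]
because $c(h+b^*)<f(b^*)$. Let $b_0\in(0,b^*)$ be its first zero. If $b_i\le b_0$, then
(\ref{cert2}) follows from $\zeta_i\ge z(b_i)$ and $\Psi(b_i)\ge0$. If $b_i>b_0$, then
$(1-\theta^2)\ell(b_i)^2\ge(1-\theta^2)\ell(b_0)^2=1+\Psi(b_0)\ge1$. This proves
(\ref{cert2}).

\subsection{The lower bound in (a)}

Let $p\le p^*$ and $q\le q^*$ be positive integers. Choose $p$ vectors $w_i$ with squared
length $\eta/h$ and pairwise inner products $-c(1+h)/h$. In an orthogonal subspace choose $q$
unit vectors $w_j$ with pairwise inner products $-c$. The bounds on $p$ and $q$ are exactly
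the conditions for these two Gram matrices to be positive semi-definite. With $\nu$ a unit
vector orthogonal to all of them and $a=\sqrt{c/h}$, put
\[
e_i=w_i+a\nu\quad\text{(type I)},\qquad e_j=w_j-(ha/\eta)\nu\quad\text{(type II)}.
\]
Then (\ref{norm}) holds. For two indices of type I, for two of type II, and for one of each,
the value of $s$ is bounded respectively by
\[
\tfrac12|e_i+e_{i'}|,\qquad\tfrac12|w_j+w_{j'}|,\qquad|he_i+\eta e_j|=|hw_i+\eta w_j| .
\]
All three quantities equal $\sqrt\eta$.

Now take $p=\lceil p^*\rceil-1$ and $q=\lceil q^*\rceil-1$. These are strictly below $p^*$ and
$q^*$, so by continuity the construction is also available at a level slightly above $k$.
Lemma \ref{perturb} then gives
\begin{equation}\label{lower}
D_1(k)\ge\lceil p^*\rceil+\lceil q^*\rceil-2\ge d^*(k)-2 .
\end{equation}
As $k\to2^+$ we have $q^*\to\infty$ and $d^*(k)/q^*\to4/3$, which completes (a).

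\subsection{Part (b)}

If $k<4$, then $q^*>3$ and (\ref{lower}) gives $D_1(k)\ge4$. Since $D_1(k)\ge3$ always, it
remains to rule out four components with all $\kappa_{ij}>4$.

Suppose that they exist, and take $k=4$, so that $c=\frac12$ and $h=\frac34$. The inequalities
(\ref{pI}) and (\ref{pII}) are strict, so each type occurs at most twice. Say $1,2$ have type
I and $3,4$ have type II. By (\ref{pI}), $|w_1||w_2|-a_1a_2>\frac12$, and hence
\[
r:=1-a_1^2-a_2^2=|w_1|^2|w_2|^2-a_1^2a_2^2>\tfrac14 .
\]
In particular $a_1^2,a_2^2<h$. So (\ref{pIII}) gives, for $i\in\{1,2\}$ and $j\in\{3,4\}$,
\[
\ip{w_i}{w_j}\le\tfrac14-\tfrac34\sqrt{1-\tfrac43a_i^2}\le a_i^2-\tfrac12 .
\]
Adding the four inequalities, $\ip{w_1+w_2}{w_3+w_4}\le-2r$. On the other hand,
$|w_3+w_4|<1$ by (\ref{pII}), and by (\ref{pI})
\[
|w_1+w_2|^2=|e_1+e_2|^2-(a_1+a_2)^2<r .
\]
Thus $2r<\sqrt r$, which contradicts $r>\frac14$. The proof of Theorem \ref{sn} is complete.
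\qed

\end{document}
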